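\documentclass{amsart}

\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Leb}{\operatorname{Leb}}

\title[A Sharp Dimension Bound for Adaptive Stabilization]{A Sharp Dimension Bound for Adaptive Stabilization with an Unknown Growth Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How large a set of growth exponents can one feedback law handle? We study the
scalar plant $y_{t+1}=a\operatorname{sgn}(y_t)|y_t|^b+u_t+w_{t+1}$ with
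unknown $(a,b)$ and a known positive bound on the disturbances. For
coefficients in an interval, Liu showed that the critical exponent is
$3\sqrt3/2$ if $b$ ranges over an interval and $4$ if $b$ ranges over a finite
set. We show that these are the endpoints of the curve
\[
 \beta(s)=\min_{z>1}\frac{z^2(1-s+sz)}{(z-1)(1+sz)},\qquad 0\le s\le1.
\]
For every feedback law, the exponents above $\beta(s)$ at which a non-null set
of coefficients is stabilized form a set of Hausdorff dimension at most $s$.
One feedback law attains this bound for all $s$ simultaneously. For each
$s\in(0,1]$ we construct a compact set of dimension $s$ whose affine copies,
used as exponent sets with a nondegenerate compact coefficient interval, are
stabilizable exactly when their largest element is at most $\beta(s)$. We also
show that, for a known exponent $b\ge4$, the largest dimension of a
stabilizable set of coefficients is $(\sqrt b-1)^{-2}$.
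\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

In discrete time, feedback cannot compensate for parameter uncertainty if the
plant grows too fast. For a scalar plant with one unknown coefficient and a
known growth exponent, the dividing exponent is $4$. This was proved by Guo
\cite{Guo1997} for Gaussian noise and by Li and Xie \cite{LiXie2006} for
bounded disturbances. Liu \cite{Liu2026a} recently treated the system
\begin{equation}\label{eq:system}
 y_{t+1}=a\operatorname{sgn}(y_t)|y_t|^b+u_t+w_{t+1},
 \qquad |w_{t+1}|\le W,
\end{equation}
in which the exponent $b>0$ is unknown along with the coefficient $a\in\R$. By
\cite[Theorem~3.1]{Liu2026a}, compact parameter sets with exponents at most
$3\sqrt3/2$ are stabilizable, and nondegenerate rectangles reaching beyond this
value are not. By \cite[Theorem~3.4]{Liu2026a}, the threshold returns to $4$
when only finitely many exponents are possible.

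These results leave open what happens between finite sets and intervals. The
impossibility proof in \cite{Liu2026a} moves the parameter freely inside a
rectangle and produces one escaping plant. It does not rule out a stabilizable
set of positive area above $3\sqrt3/2$. The proof for finite sets identifies
the exponent exactly after one large observation, which cannot be done for a
Cantor set. We determine the largest Hausdorff dimension of a set of exponents
that feedback can handle above any given level.

Other work on feedback limits varies the model. Polynomial criteria for several
unknown coefficients appear in \cite{XieGuo1999,LiXieGuo2006}, a criterion with
an unknown input gain in \cite{Liu2026b}, and results on nonlinear
parameterizations in \cite{LiGuo2011}. The impossibility results in these
papers use Gaussian priors or parameter sets with interior. Liu and Li
\cite{LiuLi2019} study sparse sets, but these are sets of states at which a
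known nonlinearity grows slowly. We know of no earlier result on the dimension
of the set of stabilized parameters.

Our feedback law excites the plant with a finite train of pulses and then
freezes its estimate. This is active identification in the sense of
\cite{ZhaoKanellakopoulos2002}. Pulses whose logarithms have slowly decreasing
ratios, followed by a frozen estimate, are used in \cite{Liu2026b}. The
coordinates $(\log|a|,b)$ and the estimation of $b$ from two state magnitudes
come from \cite{Liu2026a}, and our switching arguments are of the classical
kind found in \cite{FuBarmish1986}. The new step is to match the pulses with
gaps in the exponent set at the least cost in dimension. For the converse we
place a measure on the parameters, as the stochastic theory has done since
\cite{Guo1997}. Our measure may be singular, so the Gaussian formulas are not
available. Instead, we let the disturbance round the state to a lattice and
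count the resulting histories.

We obtain the following results for \eqref{eq:system}, with $\beta$ as in the
abstract.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Under any feedback law, for all exponents above $\beta(s)$ outside a set
of dimension at most $s$, almost every coefficient admits escaping
trajectories. In particular, almost every plant with $b>3\sqrt3/2$ does.
\item This bound is attained. Each $\beta(s)$ with $0<s\le1$ is the exact
critical exponent for the affine copies of a suitable compact set of dimension
$s$. The case $s=1$ recovers \cite[Theorem~3.1]{Liu2026a}.
\item For a known exponent $b\ge4$, the largest dimension of a stabilizable set
of coefficients is $(\sqrt b-1)^{-2}$.
\item A stabilizable subset of the parameter plane whose exponents exceed a
fixed $b_0>3\sqrt3/2$ has dimension less than two. Here we give an explicit
bound but do not find the best one.
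\end{enumerate}

Definitions are given in Section~\ref{sec:formulation} and the results in
Section~\ref{sec:results}. The two halves of the main theorem are proved in
Sections~\ref{sec:positive} and~\ref{sec:negative}, and
Section~\ref{sec:conclusion} lists open questions. Two elementary lemmas and
results (iii) and (iv) are proved in the appendices.

\section{Problem formulation}\label{sec:formulation}

We use the setting of \cite{Liu2026a}. For $p=(a,b)\in\R\times(0,\infty)$, let
$G_p(y)=a\operatorname{sgn}(y)|y|^b$. The true parameter is denoted by
$p^\star$. The bound $W>0$ is known, and a disturbance sequence is
\emph{admissible} if $|w_t|\le W$ for all $t$. A \emph{feedback law} $\mu$ sets
$u_t=\mu_t(y_0,\ldots,y_t)$, where the maps $\mu_t:\R^{t+1}\to\R$ are
arbitrary. They need not be measurable.

\begin{definition}\label{def:stabilizable}
Let $\mathcal S(\mu)$ be the set of parameters for which $\mu$ gives
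$\sup_t|y_t|<\infty$ for all initial states and all admissible disturbances. A
set $\mathcal P$ is \emph{robustly stabilizable} if
$\mathcal P\subset\mathcal S(\mu)$ for some $\mu$. A compact set $\mathcal P$
is \emph{uniformly stabilizable} if for every $W>0$ there is a feedback law
under which, for each $Y\ge0$, one bound on $\sup_t|y_t|$ holds for all
$p^\star\in\mathcal P$, all $|y_0|\le Y$, and all admissible disturbances.
\end{definition}

To prove uniform stabilizability it suffices to construct a separate law for
each integer $Y$, since the controller can select the one with
$Y=\lceil|y_0|\rceil$.

\begin{definition}\label{def:escape}
A parameter \emph{escapes} under $\mu$ if there is a $c>0$ such that, for every
sufficiently large integer $n$, some admissible disturbance makes the
trajectory from $y_0=nW$ satisfy $\log|y_t|\ge c\,3^{t/2}$ for all $t\ge0$.
\end{definition}

A parameter $q$ is \emph{consistent} at time $t$ if
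$|y_{j+1}-u_j-G_q(y_j)|\le W$ for $0\le j<t$. It is \emph{$2W$-consistent} if
this holds with $2W$ in place of $W$. An \emph{affine copy} of $K\subset\R$ is
a set $c+\lambda K$ with $\lambda>0$.

We write $\dim$ for Hausdorff dimension, with $\dim\varnothing=0$. The
dimension of a countable union is the supremum of the dimensions of its
members. Call a nonzero finite Borel measure $\nu$ with compact support in
$\R^d$ an \emph{$r$-Frostman measure} if $\nu(B(x,\rho))\le C\rho^r$ for all
balls. It is then $r'$-Frostman for $0<r'<r$. We use two standard facts
\cite[Theorem~8.8]{Mattila1995}. A Borel set of positive $r$-Frostman measure
has dimension at least $r$. Conversely, a Borel set of dimension greater than
$r>0$ contains the support of an $r$-Frostman measure.

\section{Main results}\label{sec:results}

\subsection{Critical exponent and dimension}

Define
\begin{equation}\label{eq:beta}
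 \beta(s)=\min_{z>1}\frac{z^2(1-s+sz)}{(z-1)(1+sz)},\qquad 0\le s\le1.
\end{equation}
By Lemma~\ref{lem:beta}, this function decreases continuously and strictly from
$\beta(0)=4$ to $\beta(1)=3\sqrt3/2$. Its inverse is
\begin{equation}\label{eq:D}
 D(b)=\min_{1<z<b}\frac{z^2-bz+b}{z(z-1)(b-z)},
 \qquad \frac{3\sqrt3}2\le b\le4.
\end{equation}
For example, $D(3)\approx0.48$. Put $D(b)=1$ for $b<3\sqrt3/2$ and $D(b)=0$ for
$b>4$.

\begin{theorem}\label{thm:main}
The following statements hold for system~\eqref{eq:system} with any $W>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{Stabilization.} For each $s\in(0,1]$ there is a nonempty compact
set $K_s\subset[0,1]$, with $K_1=[0,1]$, that has two properties. Every
nonempty relatively open subset of $K_s$ has dimension $s$. Every compact set
$\mathcal P\subset\R\times(0,\beta(s)]$ whose exponents lie in an affine copy
of $K_s$ is uniformly stabilizable.

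\item \emph{Impossibility.} For every feedback law there is a Borel set
$\mathcal E\subset(0,\infty)$ with
\begin{equation}\label{eq:exceptional}
 \dim\bigl(\mathcal E\cap(\beta(s),\infty)\bigr)\le s
 \qquad\text{for all }s\in[0,1],
\end{equation}
such that, for every exponent $b\notin\mathcal E$, the parameter $(a,b)$
escapes for Lebesgue almost every $a\in\R$.
\end{enumerate}
\end{theorem}

Letting $s\uparrow1$ in \eqref{eq:exceptional} shows that
$\mathcal E\cap(3\sqrt3/2,\infty)$ is a null set. Thus every rectangle reaching
beyond $3\sqrt3/2$ contains escaping parameters, which is
\cite[Theorem~3.1(ii)]{Liu2026a}. The proof shows that such parameters have
full planar measure in $\{b>3\sqrt3/2\}$. Part~(i) with $s=1$ is
\cite[Theorem~3.1(i)]{Liu2026a}. For other values of $s$, the two parts give
new critical exponents, and these fill the interval $(3\sqrt3/2,4)$.

\begin{corollary}\label{cor:threshold}
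Let $0<s\le1$, let $\mathcal A\subset\R$ be compact with positive Lebesgue
measure, and let $\mathcal B\subset(0,\infty)$ be an affine copy of $K_s$. Then
$\mathcal A\times\mathcal B$ is robustly stabilizable if and only if
$\max\mathcal B\le\beta(s)$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}(i). If $\max\mathcal B>\beta(s)$, choose
$s'<s$ with $\beta(s')<\max\mathcal B$. Then
$\mathcal B\cap(\beta(s'),\infty)$ has dimension $s>s'$. A stabilizing law
would have $\mathcal B\subset\mathcal E$, contrary to \eqref{eq:exceptional}.
\end{proof}

One feedback law is extremal in all intervals of exponents at once.

\begin{corollary}\label{cor:optimal}
For every feedback law $\mu$ and every interval $J=(b_1,b_2)$ with
$0\le b_1<b_2$,
\[
 \dim\bigl\{b\in J:\ \{a:(a,b)\in\mathcal S(\mu)\}
 \text{ is not Lebesgue null}\bigr\}\le D(b_1).
\]
There are a feedback law $\mu_*$ and a set $\mathcal B_*\supset(0,3\sqrt3/2]$
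such that $\R\times\mathcal B_*\subset\mathcal S(\mu_*)$ and
$\dim(\mathcal B_*\cap J)=D(b_1)$ for every such $J$.
\end{corollary}

\begin{proof}
The first set is contained in $\mathcal E$, so its dimension is bounded by
\eqref{eq:exceptional}. Let $\mathcal B_*$ be the union of all copies
$c+\lambda K_s\subset(0,\beta(s)]$ with $c,\lambda,s$ rational, together with
the intervals $[1/j,3\sqrt3/2]$, $j\ge1$. By Theorem~\ref{thm:main}(i),
$\R\times\mathcal B_*$ is a countable union of uniformly stabilizable compact
sets. Lemma~\ref{lem:switching}(ii) below provides $\mu_*$. If
$s\in(0,D(b_1))$ is rational, then $\beta(s)>b_1$, so $J$ contains one of the
chosen copies of $K_s$. Hence $\dim(\mathcal B_*\cap J)\ge D(b_1)$.
\end{proof}

\begin{remark}
The dimension bound is necessary for all exponent sets and is best possible. We
do not claim that every set of dimension $s$ below $\beta(s)$ is stabilizable.
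The proof of part~(i) uses the positions of the gaps of $K_s$.
\end{remark}

\subsection{A known exponent}

For $b\ge4$, no nondegenerate interval of coefficients is robustly stabilizable
\cite{LiXie2006}. The next theorem gives the exact size of what can still be
stabilized.

\begin{theorem}\label{thm:known}
Let $b\ge4$. Under every feedback law, the set of $a\in\R$ for which $(a,b)$
does not escape has dimension at most $(\sqrt b-1)^{-2}$. There is a compact
set $\mathcal A$ of exactly this dimension such that $\mathcal A\times\{b\}$ is
uniformly stabilizable.
\end{theorem}

\subsection{Arbitrary subsets of the parameter plane}

A planar set can have dimension two although it contains only a null set of
coefficients for each exponent. Such sets are also excluded above $3\sqrt3/2$.

\begin{theorem}\label{thm:planar}
If $3\sqrt3/2<b_0\le3$, then every feedback law $\mu$ satisfies
\[
 \dim\{(a,b)\in\mathcal S(\mu):b>b_0\}
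 \le2-(1+\sqrt3)\Bigl(1-\frac{3\sqrt3}{2b_0}\Bigr)<2.
\]
\end{theorem}

For the law $\mu_*$, the left-hand side is at least $1+D(b_0)$. The two bounds
do not match. At $b_0=3$ they are approximately $1.48$ and $1.63$.

\section{Proof of Theorem~\ref{thm:main}(i)}\label{sec:positive}

We treat two cases together. In the case $k=2$ both parameters are unknown and
the exponent lies in a set with gaps. In the case $k=1$ the exponent is known
and the coefficient lies in a set with gaps. The latter case is needed for the
endpoint $b=\beta(s)$ and for Theorem~\ref{thm:known}. For $0<s\le1$, put
\[
 \beta_1(s)=(1+s^{-1/2})^2,\qquad \beta_2(s)=\beta(s).
\]

\subsection{Switching between parameter sets}

\begin{lemma}\label{lem:switching}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $\mathcal Z\subset\mathcal P$ be compact parameter sets. If
$\mathcal Z$ and all compact subsets of $\mathcal P\setminus\mathcal Z$ are
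uniformly stabilizable, then so is $\mathcal P$. In particular, uniform
stabilizability is preserved by finite unions.
\item A countable union of robustly stabilizable compact sets is robustly
stabilizable.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $\mathcal Z\ne\varnothing$. Fix $W$ and $Y$. Take a law for
$\mathcal Z$ with disturbance bound $2W$, and let $R$ be its state bound for
$|y_0|\le Y$. Choose $\rho>0$ such that $|G_p(y)-G_q(y)|\le W$ whenever
$p,q\in\mathcal P$, $|p-q|<\rho$, and $|y|\le R$. Use this law until the first
time $\tau$ at which no point of $\mathcal Z$ is $2W$-consistent.

For $t<\tau$, the history is generated by some $q\in\mathcal Z$ with
disturbances bounded by $2W$. Hence $|y_t|\le R$. Continuing that history with
zero disturbance shows that $|G_q(y_t)+u_t|\le R$. If $\tau<\infty$, it follows
that
\[
 |y_\tau|\le R+W+2\max\{|G_p(y)|:p\in\mathcal P,\ |y|\le R\}.
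\]
In that case also $\operatorname{dist}(p^\star,\mathcal Z)\ge\rho$, since
otherwise a nearest point of $\mathcal Z$ would be $2W$-consistent at time
$\tau$. At time $\tau$, start a uniformly stabilizing law for the compact set
$\{p\in\mathcal P:\operatorname{dist}(p,\mathcal Z)\ge\rho\}$. The resulting
bound is uniform. For a union of two sets, take $\mathcal Z$ to be one of them.

(ii) Let the sets be $\mathcal P_1,\mathcal P_2,\ldots$. In stage $j$, run a
law for $\mathcal P_j$ from the current state. Pass to stage $j+1$ when no
point of $\mathcal P_j$ is consistent with the transitions of stage $j$. A
stage with $p^\star\in\mathcal P_j$ never ends, so there is a last stage $j$.
Its sets of consistent parameters are nested, nonempty, and compact, and have a
common point $q\in\mathcal P_j$. The trajectory in this stage is therefore a
trajectory of the plant $q$ under a law that stabilizes it.
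\end{proof}

\subsection{Pulse schedules and digit sets}

The next lemma supplies the pulse sizes. For a large scale $T$, the drift at
time $t$ will be roughly $2^{Tx_t}$. The earlier observations then determine
the parameter to accuracy $2^{-Tx_{t-k}}$, and a gap in the parameter set will
improve this to $2^{-T\delta_t}$. Condition~(b) says that the next pulse
dominates the prediction error. Condition~(c) limits the total length of the
gaps.

\begin{lemma}\label{lem:schedule}
Let $k\in\{1,2\}$, $0<s\le1$, and $1<\gamma<\beta_k(s)$. There are $N\ge3$ and
numbers $1=x_1<\cdots<x_N$ and $\delta_1,\ldots,\delta_N$ such that
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\delta_1=\delta_2=0$, and $x_{t-k}\le\delta_t\le x_{t-k+1}$ for
$3\le t\le N$;
\item $\gamma(x_t-\delta_t)\le x_{t+1}$ for $1\le t<N$, and
$\gamma(x_N-\delta_N)<\delta_N$;
\item $\sum_{j=3}^t(\delta_j-x_{j-k})\le(1-s)\delta_t$ for $3\le t\le N$.
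\end{enumerate}
\end{lemma}

We call these data a \emph{$\gamma$-schedule}. The lemma is proved in
Appendix~\ref{app:auxiliary}. We realize the gaps by forbidding binary digits,
a standard way to produce sets of given dimension
\cite[Chapter~1]{BishopPeres2017}.

\begin{lemma}\label{lem:digits}
Let $k\in\{1,2\}$ and $0<s\le1$. There is a nonempty compact set
$K_{k,s}\subset[0,1]$, equal to $[0,1]$ if $s=1$, with the following
properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every nonempty relatively open subset has dimension at least $s$.
\item There are numbers $\gamma<\beta_k(s)$ arbitrarily close to $\beta_k(s)$,
each with a $\gamma$-schedule and arbitrarily large scales $T$ such that
\begin{equation}\label{eq:gap}
 |\xi-\xi'|<2^{-Tx_{t-k}-1}
 \quad\Longrightarrow\quad
 |\xi-\xi'|\le2^{1-T\delta_t}
\end{equation}
for all $\xi,\xi'\in K_{k,s}$ and $3\le t\le N$.
\end{enumerate}
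\end{lemma}

\begin{proof}
Choose schedules for a sequence of values $\gamma\uparrow\beta_k(s)$, and list
them so that each occurs infinitely often. Let the $i$th entry have length
$N_i$ and last level $X_i=x_{N_i}$. Set $B_0=0$, and define inductively
\[
 T_i=i(B_{i-1}+N_i),\qquad B_i=T_iX_i.
\]
The \emph{windows} of the $i$th entry are the intervals
$(T_ix_{t-k},T_i\delta_t]$, $3\le t\le N_i$. By (a) they are disjoint and lie
in $(T_i,B_i]$. Let $F$ be the set of integers lying in some window, and put
\[
 K_{k,s}=\Bigl\{\sum_{j\ge1}e_j2^{-j}:
 e_j\in\{0,1\},\ e_j=0\text{ for }j\in F\Bigr\}.
\]
This set is compact. If $s=1$, then all windows are empty by (c), and the set
is $[0,1]$.

Consider the total length of the windows of the $i$th entry inside $[0,x]$,
minus $(1-s)x$. This function of $x\ge0$ is nondecreasing on the windows and
nonincreasing elsewhere. It is nonpositive at zero and, by (c), at the right
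endpoints of the windows. Hence it is nonpositive everywhere. For integers $n$
with $T_i\le n<T_{i+1}$, we obtain
\[
 \#(F\cap[1,n])\le B_{i-1}+(1-s)n+N_i\le(1-s+1/i)n.
\]
Choose the digits outside $F$ independently and uniformly. The resulting
measure gives mass at most $3\cdot2^{-(s-1/i)n}$ to each interval of length
$2^{-n}$, so it is $r$-Frostman for every $r<s$. It gives positive mass to each
nonempty relatively open subset of $K_{k,s}$. This proves (i).

For (ii), take $T=T_i$ at any occurrence of the schedule. Put
$m=\lfloor Tx_{t-k}\rfloor$ and $m'=\lfloor T\delta_t\rfloor$. It suffices to
show that $|\xi-\xi'|<2^{-m-1}$ implies $|\xi-\xi'|\le2^{-m'}$. This is clear
if $m'=m$. If $m'>m$, the digits $m+1,\ldots,m'$ vanish, so
$K_{k,s}\subset2^{-m}\Z+[0,2^{-m'}]$. These intervals are at least $2^{-m-1}$
apart, so $\xi$ and $\xi'$ lie in the same one.
\end{proof}

\subsection{Uniform state bound}

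\begin{proposition}\label{prop:pulses}
Let $K$ be an affine copy of $K_{k,s}$, and let
$\mathcal P\subset\R\times(0,\beta_k(s))$ be compact. Suppose that $k=2$ and
$\mathcal P\subset\R\times K$, or that $k=1$ and
$\mathcal P\subset K\times\{b\}$ for some $b$. Then $\mathcal P$ is uniformly
stabilizable.
\end{proposition}

\begin{proof}
\textbf{Step 1: Localization.}
Fix a $\gamma$-schedule from Lemma~\ref{lem:digits}(ii), with $\gamma$ larger
than all exponents in $\mathcal P$. Consider the open intervals $(b_-,b_+)$
with $b_+=(1+\theta)b_-$, where $b_-,\theta>0$ satisfy
\begin{equation}\label{eq:theta}
 b_+<\gamma,\qquad
 \theta+\frac1\gamma<\frac1{b_-},\qquad
 (1+\theta)x_N-\delta_N<\frac{\delta_N}\gamma.
\end{equation}
By (b), the last condition holds for all small $\theta$. Hence these intervals
cover $(0,\gamma)$. The set $\mathcal P\cap\{a=0\}$ is uniformly stabilized by
zero input. By Lemma~\ref{lem:switching}(i) and compactness, we may therefore
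assume that the coefficients in $\mathcal P$ have one sign and are bounded away
from zero, and that the exponents lie in a compact subinterval of one such
$(b_-,b_+)$.

Fix $W$ and $Y$, and let $T\to\infty$ through the scales for which
\eqref{eq:gap} holds. Constants $C$ below do not depend on $T$. All estimates
are uniform over $p^\star\in\mathcal P$, $|y_0|\le Y$, and admissible
disturbances. Since the exponents stay away from $b_+$, the mean value theorem
gives
\begin{equation}\label{eq:lipschitz}
 |G_p(y)-G_q(y)|\le C|p-q|(2+|y|)^{b_+},
 \qquad p,q\in\mathcal P,\ y\in\R.
\end{equation}

\medskip
\noindent\textbf{Step 2: The pulses.}
Put $v_t=2^{Tx_t/b_-}$. For $t\le N$, let $\hat p_t\in\mathcal P$ be any
parameter consistent at time $t$. One exists because $p^\star$ is consistent.
On histories that admit none, the input is irrelevant and is set to zero. Use
\[
 u_t=\begin{cases}
 v_{t+1}-G_{\hat p_t}(y_t),&0\le t<N,\\
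 -G_{\hat p_N}(y_t),&t\ge N.
 \end{cases}
\]
We claim that, for large $T$ and $1\le t\le N$,
\begin{equation}\label{eq:induction}
 |y_t-v_t|\le\frac{v_t}2,
 \qquad
 |\hat p_t-p^\star|\le CT2^{-T\delta_t}.
\end{equation}
The first bound holds at $t=1$, since $|y_1-v_1|\le C$. The second holds for
$t\le2$, since $\delta_1=\delta_2=0$.

Let $t\ge3$, and suppose that the first bound holds at times $t-2$ and $t-1$.
Let $\Delta\alpha$ and $\Delta b$ be the differences between $\hat p_t$ and
$p^\star$ in the coordinates $\alpha=\log|a|$ and $b$. For $j=t-2,t-1$, the
drifts of these two parameters at $y_j$ differ by at most $2W$. Both have
magnitude at least $C^{-1}v_j^{b'}$, where $b'>b_-$ is the least exponent in
$\mathcal P$. Taking logarithms gives
\begin{equation}\label{eq:observations}
 \Delta\alpha+\Delta b\log y_j=o(2^{-Tx_j}),\qquad j=t-2,\,t-1.
\end{equation}
If $k=1$, then $\Delta b=0$, so the two coefficients differ by
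$o(2^{-Tx_{t-1}})$. By \eqref{eq:gap} they differ by at most
$C2^{-T\delta_t}$. If $k=2$, subtract the two relations in
\eqref{eq:observations}. Since $\log y_{t-1}-\log y_{t-2}\ge1$ for large $T$,
we get $\Delta b=o(2^{-Tx_{t-2}})$, and \eqref{eq:gap} gives
$|\Delta b|\le C2^{-T\delta_t}$. Now use \eqref{eq:observations} with $j=t-1$,
together with $\delta_t\le x_{t-1}$ and $\log y_{t-1}\le CT$. This yields
$|\Delta\alpha|\le CT2^{-T\delta_t}$. In both cases the second bound holds at
time $t$.

If both bounds hold at time $t$, then \eqref{eq:lipschitz} gives
\begin{equation}\label{eq:prediction}
 |G_{p^\star}(y_t)-G_{\hat p_t}(y_t)|
 \le CT\,2^{T((1+\theta)x_t-\delta_t)}.
\end{equation}
For $t<N$, condition (b) and \eqref{eq:theta} imply
\[
 (1+\theta)x_t-\delta_t\le(\theta+1/\gamma)x_{t+1}<x_{t+1}/b_-.
\]
Thus $y_{t+1}-v_{t+1}=o(v_{t+1})$, which gives the first bound at time $t+1$.
This proves \eqref{eq:induction}.

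\medskip
\noindent\textbf{Step 3: The frozen estimate.}
Put $R=2^{T\delta_N/\gamma}$. By \eqref{eq:prediction} at $t=N$ and the last
condition in \eqref{eq:theta}, we have $|y_{N+1}|\le R$ for large $T$. If $t>N$
and $|y_t|\le R$, then \eqref{eq:lipschitz} and \eqref{eq:induction} give
\[
 |y_{t+1}|\le W+CT\,2^{-T\delta_N(1-b_+/\gamma)}\le R
\]
for large $T$, independently of $t$. Fixing one sufficiently large scale $T$
gives the uniform bound $\max\{Y,2v_N,R\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $K_s=K_{2,s}$, and let $\mathcal P$ be as in the theorem. Put
$\mathcal Z=\mathcal P\cap\{b=\beta(s)\}$. Since $\beta(s)<4=\beta_1(1)$ and
$K_{1,1}=[0,1]$, Proposition~\ref{prop:pulses} with $k=1$ and the set $K_{1,1}$
applies to $\mathcal Z$. With $k=2$, it applies to every compact subset of
$\mathcal P\setminus\mathcal Z$. Lemma~\ref{lem:switching}(i) shows that
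$\mathcal P$ is uniformly stabilizable.

In view of Lemma~\ref{lem:digits}(i), it remains to show that $\dim K_s\le s$.
Otherwise choose $s'$ with $s<s'<\dim K_s$, and an affine copy $\mathcal B$ of
$K_s$ inside $(\beta(s'),\beta(s))$. A law stabilizing $[1,2]\times\mathcal B$
has $\mathcal B\subset\mathcal E$. This contradicts
Theorem~\ref{thm:main}(ii), whose proof does not use the present section.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(ii)}\label{sec:negative}

\subsection{Rounded trajectories}

Fix a feedback law, and put $\Lambda_t=W(\Z+t/2)$. For a parameter $p$ and an
integer $n\ge1$, define the \emph{rounded trajectory} as follows. Start from
$y_0=nW$, and let $w_{t+1}$ be the unique number in $[-W/2,W/2)$ for which
$y_{t+1}\in\Lambda_{t+1}$. The alternating shift ensures that $|y_t|$ and
$|y_{t-1}|$ differ by a nonzero multiple of $W/2$. Write
\[
 L_t=\log\max\{1,|y_t|\},\qquad \Sigma_t=L_0+\cdots+L_t,
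\]
and set both equal to zero for $t<0$.

Let $\mathcal N$ be the set of parameters with $a\ne0$ for which there is no
$c>0$ such that $L_t\ge c\,3^{t/2}$ for all large $n$ and all $t\ge0$. Every
parameter with $a\ne0$ outside $\mathcal N$ escapes. There are countably many
finite lattice histories, and each determines its inputs. The parameters
producing a given history therefore form a Borel set. Hence each $L_t$ is a
Borel function of $p$, and $\mathcal N$ is a Borel set, whether or not the
feedback law is measurable.

Fix a sign of $a$ and use the coordinates $(\alpha,b)=(\log|a|,b)$. This change
of variables preserves null sets and Hausdorff dimension. Fix a rectangle
\[
 Q=[-M,M]\times[b_1,M],\qquad 0<b_1<M.
\]
For $L\ge1$ and $m\in\R$, an \emph{$(L,m)$-strip} is a set of the form
\[
 \{(\alpha,b)\in Q:|\alpha+bL-c|\le2(1+W)e^{M}e^{-m}\},\qquad c\in\R.
\]
If $|y|=e^L$, then $\log|G_p(y)|=\alpha+bL\ge-M+b_1L$ on $Q$. The mean value
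theorem for the logarithm shows that, for $v\in\R$ and $\ell\ge0$,
\begin{equation}\label{eq:strip}
 \{p\in Q:|G_p(y)-v|\le(1+W)e^\ell\}
 \ \text{ lies in an $(L,b_1L-\ell)$-strip.}
\end{equation}

About $e^{\Sigma_t}$ lattice histories have magnitudes comparable to those of a
given history. After any one of them, a small next state confines the parameter
to the intersection of two strips. The next lemma compares these two facts.

\begin{lemma}\label{lem:counting}
Let $\nu$ be a finite Borel measure on $Q$, and let $\Phi:\R^2\to\R$. Suppose
that, for every $(L,m)$-strip $S$ and $(L',m')$-strip $S'$ with $L\ne L'$,
\begin{equation}\label{eq:strip-mass}
 \nu(S')\le Ce^{-\Phi(0,m')},
 \qquad
 \nu(S\cap S')\le C\frac{L+L'}{|L-L'|}e^{-\Phi(m,m')}.
\end{equation}
For each $\eps>0$ there is an $R\ge e$ with the following property. For
$\nu$-almost every $p$ there is an $n_0$ such that, for $n\ge n_0$, the rounded
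trajectory satisfies
\begin{equation}\label{eq:counting}
 \Phi(b_1L_{t-1},\,b_1L_t-L_{t+1})\le(1+\eps)\Sigma_t
\end{equation}
at every time $t\ge0$ for which $|y_0|,\ldots,|y_t|\ge R$.
\end{lemma}

\begin{proof}
Put $r=1+\eps/2$. Choose $R\ge e$ so that the sum of $|y|^{-r}$ over
$y\in(W/2)\Z$ with $|y|\ge R$ is at most $1/2$. Consider a history
$h=(y_0,\ldots,y_t)$ with $y_0>0$, $y_j\in\Lambda_j$, and $|y_j|\ge R$. Let
$E_h$ be the set of $p\in Q$ whose rounded trajectory from $y_0$ begins with
$h$ and violates \eqref{eq:counting} at time $t$.

Suppose that $E_h$ is nonempty. The inputs $u_0,\ldots,u_t$ are fixed by $h$,
and $Q$ is compact, so $L_{t+1}$ takes finitely many values on $E_h$. Let
$\ell$ be the largest, and put $m=b_1L_{t-1}$ and $m'=b_1L_t-\ell$. Then
$\Phi(m,m')>(1+\eps)\Sigma_t$. On $E_h$ we have
\[
 |G_p(y_t)+u_t|\le e^\ell+W/2,
 \qquad
 |G_p(y_{t-1})+u_{t-1}-y_t|\le W/2\quad\text{if }t\ge1.
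\]
By \eqref{eq:strip}, $E_h$ lies in an $(L_t,m')$-strip and, if $t\ge1$, also in
an $(L_{t-1},m)$-strip. For $t=0$, \eqref{eq:strip-mass} gives
$\nu(E_h)\le C|y_0|^{-r}$. For $t\ge1$, we use
$L_{t-1}+L_t\le Ce^{\eps\Sigma_t/2}$ and obtain
\begin{equation}\label{eq:history-mass}
 \nu(E_h)\le\frac{C}{|L_t-L_{t-1}|}\prod_{j=0}^t|y_j|^{-r},
\end{equation}
where $C$ does not depend on $t$ or $h$.

We sum first over $y_t$. Let $d=\bigl||y_t|-|y_{t-1}|\bigr|$. This is a
positive multiple of $W/2$, and each value of $d$ comes from at most four
values of $y_t$. Since $|L_t-L_{t-1}|\ge d/(|y_t|+d)$,
\[
 \frac{|y_t|^{-r}}{|L_t-L_{t-1}|}
 \le|y_t|^{-r}+\frac{|y_t|^{1-r}}{d}
 \le2|y_t|^{-r}+d^{-r}.
\]
The sum over $y_t$ is thus bounded independently of $y_{t-1}$. Each of the
remaining $t$ sums in \eqref{eq:history-mass} is at most $1/2$. Hence
$\sum_h\nu(E_h)\le C\sum_{t\ge0}2^{-t}<\infty$. By the Borel--Cantelli lemma,
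almost every $p$ lies in finitely many sets $E_h$. These involve only finitely
many initial states.
\end{proof}

\subsection{Escape for almost every parameter}

\begin{proposition}\label{prop:escape}
Let $0<s<s'\le1$ and $b_1>\beta(s)$. Let $\kappa$ be an $s'$-Frostman measure
on $[b_1,M]$, and let $\nu=\Leb\times\kappa$ on $Q$. Then
$\nu(\mathcal N\cap Q)=0$.
\end{proposition}

\begin{proof}
Write $\beta=\beta(s)$. Choose $0<\eps<1/20$ such that
$(1+\eps)\beta\le b_1$ and $s_1=(1+\eps)s\le s'$.

\medskip
\noindent\textbf{Step 1: Two inequalities along the trajectory.}
We verify \eqref{eq:strip-mass} with
\[
 \Phi(m,m')=\max\{m+s_1m',\,m'\}.
\]
For fixed $b$, an $(L',m')$-strip $S'$ confines $\alpha$ to an interval of
length $Ce^{-m'}$. Hence $\nu(S')\le C\min\{1,e^{-m'}\}$. This gives the first
bound in \eqref{eq:strip-mass}, and also the second when $\Phi(m,m')=m'$.

Let $\rho_-\le\rho_+$ be the numbers $e^{-m}$ and $e^{-m'}$ in increasing
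order. Subtracting the two strip inequalities shows that the exponents in
$S\cap S'$ lie in an interval of length $C\rho_+/|L-L'|$. For each exponent,
$\alpha$ lies in an interval of length $C\rho_-$. Since $s_1\le1$,
\[
 \nu(S\cap S')\le C\frac{\rho_-\rho_+^{s_1}}{|L-L'|^{s_1}}
 \le C\frac{L+L'}{|L-L'|}e^{-m-s_1m'}.
\]

Lemma~\ref{lem:counting} now applies. Fix $p$ outside its null set, and take
$n\ge n_0$ so large that $L_0\ge25\log R$. Whenever $|y_0|,\ldots,|y_t|\ge R$,
the two terms of $\Phi$ in \eqref{eq:counting} give
\begin{align}
 \beta L_{t-1}+s(\beta L_t-L_{t+1})&\le\Sigma_t,\label{eq:first}\\
 \beta L_t-L_{t+1}&\le(1+\eps)\Sigma_t.\label{eq:second}
\end{align}
For \eqref{eq:first} we divided by $1+\eps$.

\medskip
\noindent\textbf{Step 2: Factorization.}
Substituting $L_j=\Sigma_j-\Sigma_{j-1}$ turns \eqref{eq:first} into
\begin{equation}\label{eq:third-order}
 s\Sigma_{t+1}-(s+s\beta-1)\Sigma_t-\beta(1-s)\Sigma_{t-1}
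 +\beta\Sigma_{t-2}\ge0.
\end{equation}
Its characteristic polynomial is
\[
 P(x)=x^2(1-s+sx)-\beta(x-1)(1+sx).
\]
Let $z$ attain the minimum in \eqref{eq:beta}. By Lemma~\ref{lem:beta},
$z\ge\sqrt3$. Since $P\ge0$ on $(1,\infty)$ and $P(z)=0$, the root $z$ is a
multiple root. As $P(0)=\beta$, we have
\[
 P(x)=s(x-z)^2(x+\zeta),\qquad \zeta=\frac{\beta}{sz^2}>0.
\]
Put $U_t=\Sigma_t-z\Sigma_{t-1}$ and $V_t=U_t+\zeta U_{t-1}$. Then $V_0=L_0$,
and \eqref{eq:third-order} says exactly that $V_{t+1}\ge zV_t$.

\medskip
\noindent\textbf{Step 3: Induction.}
Suppose that $|y_0|,\ldots,|y_t|\ge R$. By Step~2,
$V_{t+1}\ge z^{t+1}L_0>0$, so $U_{t+1}>0$ or $U_t>0$. In the first case,
$L_{t+1}\ge(z-1)\Sigma_t$. In the second case, $L_t\ge(1-1/z)\Sigma_t$. Since
\[
 \beta\Bigl(1-\frac1z\Bigr)
 \ge\frac{3\sqrt3}2\Bigl(1-\frac1{\sqrt3}\Bigr)>1.09,
\]
inequality \eqref{eq:second} then gives $L_{t+1}\ge(0.09-\eps)\Sigma_t$. In
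both cases,
\[
 L_{t+1}\ge\Sigma_t/25\ge L_0/25\ge\log R.
\]
The induction therefore continues for all $t$, and it also gives
$\Sigma_t\le26L_t$. Consequently,
\[
 3^{t/2}L_0\le V_t\le(1+\zeta)\Sigma_t\le26(1+\zeta)L_t,\qquad t\ge0.
\]
This holds for all large $n$, and $L_0\ge1$. Thus $p\notin\mathcal N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\mathcal E$ be the set of $b$ for which $\{a:(a,b)\in\mathcal N\}$ has
positive Lebesgue measure. It is Borel by Fubini's theorem, and for
$b\notin\mathcal E$ almost every $(a,b)$ escapes.

Suppose that \eqref{eq:exceptional} fails for some $s\in(0,1)$. Then there are
$s'\in(s,1)$ and an $s'$-Frostman measure $\kappa$ with compact support in
$\mathcal E\cap(\beta(s),\infty)$. Let $b_1$ be the least point of the support.
Apply Proposition~\ref{prop:escape} for both signs of $a$ and all large
integers $M$. By Fubini's theorem, $\kappa$-almost every $b$ lies outside
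$\mathcal E$, a contradiction. The case $s=1$ is trivial. The case $s=0$
follows because $(4,\infty)\subset(\beta(s),\infty)$ for all $s>0$.

Finally, $\mathcal E\cap(3\sqrt3/2,\infty)$ is a countable union of sets of
dimension less than one. Hence $\mathcal N\cap\{b>3\sqrt3/2\}$ has planar
measure zero, as stated after the theorem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For system~\eqref{eq:system} with a set of coefficients of positive measure,
the largest dimension of a stabilizable set of exponents above $b$ is $D(b)$.
It equals one up to $3\sqrt3/2$ and decreases continuously to zero at $4$. For
a known exponent $b\ge4$, the stabilizable coefficients have dimension at most
$(\sqrt b-1)^{-2}$, and this is attained. Two questions remain open. One is the
best bound in Theorem~\ref{thm:planar}. The other is a geometric test that
decides stabilizability for each individual compact set.

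\appendix

\section{Auxiliary results for Theorem~\ref{thm:main}}\label{app:auxiliary}

\subsection{The critical curve}

\begin{lemma}\label{lem:beta}
The minimum in \eqref{eq:beta} is attained, and every minimizer lies in
$[\sqrt3,2]$. The function $\beta$ is continuous and strictly decreasing, with
$\beta(0)=4$ and $\beta(1)=3\sqrt3/2$. Its inverse is given by \eqref{eq:D}.
For $k\in\{1,2\}$ and $0<s\le1$, we have $\gamma<\beta_k(s)$ if and only if
\begin{equation}\label{eq:subcritical}
 z^{k-1}(\gamma-z)(1-s+sz)<\gamma\qquad\text{for all }z>1.
\end{equation}
\end{lemma}

\begin{proof}
The function minimized in \eqref{eq:beta} is
\[
 f_s(z)=\frac{z^2}{z-1}\Bigl(1-\frac{s}{1+sz}\Bigr).
\]
It is strictly decreasing in $s$ and tends to infinity at both ends of
$(1,\infty)$. At a critical point, logarithmic differentiation gives
\[
 \frac{2-z}{z(z-1)}=\frac{s^2}{(1-s+sz)(1+sz)}
 \in\Bigl[0,\frac1{z(z+1)}\Bigr].
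\]
This forces $\sqrt3\le z\le2$, with $z=2$ for $s=0$ and $z=\sqrt3$ for $s=1$.
Continuity, strict monotonicity, and the endpoint values follow.

The identity $z(1-s+sz)-1=(z-1)(1+sz)$ shows that $\gamma<f_s(z)$ is equivalent
to the inequality in \eqref{eq:subcritical} with $k=2$. This is also true for
$s=0$. Thus $\beta(s)\le b$ exactly when $z(b-z)(1-s+sz)\ge b$ for some
$z\in(1,b)$. Solving for $s$ gives \eqref{eq:D}. For $k=1$, the inequality in
\eqref{eq:subcritical} reads
\[
 \gamma<1+\frac1s+(z-1)+\frac1{s(z-1)},
\]
and the minimum of the right-hand side is $(1+s^{-1/2})^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:schedule}}

Choose $z_*\in(1,\gamma)$ with $\gamma(z_*^2-1)<1$. For large $N$, let
$z_1>\cdots>z_N$ be equally spaced, with $z_1=\gamma+1$ and $z_N=z_*$. Put
$x_1=1$ and $x_{t+1}=z_tx_t$ for $1\le t\le N$. Set $\delta_1=\delta_2=0$ and
\[
 \delta_t=\max\{x_{t-k},\,x_t-x_{t+1}/\gamma\},\qquad
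 g_t=\delta_t-x_{t-k},\qquad 3\le t\le N.
\]

Condition (a) is immediate for $k=1$. For $k=2$ we have $\gamma<4$, so for
large $N$
\[
 \frac{x_t-x_{t+1}/\gamma}{x_{t-1}}
 =z_{t-1}\Bigl(1-\frac{z_t}\gamma\Bigr)\le\frac\gamma4+O(1/N)<1.
\]
This proves (a). The first part of (b) holds by definition for $t\ge3$. It
holds for $t\le2$ because $z_1,z_2\ge\gamma$ when $N$ is large. Its second part
follows from $x_N/\delta_N\le z_{N-1}z_{N-2}\to z_*^2$.

Suppose that (c) fails for infinitely many $N$, and let $t=t(N)$ be the first
index at which it fails. The numbers $\delta_t$ are nondecreasing by (a), so
$g_t>0$. Hence $\delta_t=x_t(1-z_t/\gamma)$ and $z_t<\gamma$. The latter forces
$t\to\infty$. Pass to a subsequence on which $z_t\to z\in[z_*,\gamma]$. Since
$g_t>0$, the number $g=1-z/\gamma-z^{-k}$ is nonnegative. The spacing of the
ratios tends to zero, so for each fixed $j\ge0$,
\[
 \frac{g_{t-j}}{x_t}\longrightarrow gz^{-j}.
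\]
Moreover, $0\le g_{t-j}/x_t\le z_*^{-j}$ for $0\le j\le t-3$. Divide the failed
inequality (c) by $x_t$ and apply dominated convergence. The result is
\[
 \frac{z}{z-1}\Bigl(1-\frac z\gamma-z^{-k}\Bigr)
 \ge(1-s)\Bigl(1-\frac z\gamma\Bigr).
\]
Since $z-(1-s)(z-1)=1-s+sz$, this rearranges to
$z^{k-1}(\gamma-z)(1-s+sz)\ge\gamma$, contrary to \eqref{eq:subcritical}.
Hence (c) holds for all large $N$.\qed

\section{Proof of Theorem~\ref{thm:known}}

Put $z=\sqrt b\ge2$ and $s=(z-1)^{-2}$, so that $b=\beta_1(s)$. The upper bound
is trivial for $b=4$. Let $b>4$, and suppose that $\{a:(a,b)\in\mathcal N\}$
has dimension greater than $s$. Then, for one sign of $a$, some $\eps>0$, and
some rectangle $Q$ with $b_1=b$, there is a $(1+\eps)s$-Frostman measure $\nu$
supported on the points of $\mathcal N\cap Q$ with exponent $b$. An
$(L',m')$-strip meets this line in an interval of length at most $Ce^{-m'}$.
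Thus \eqref{eq:strip-mass} holds with $\Phi(m,m')=(1+\eps)sm'$.

For $\nu$-almost every $p$ and all large $n$, Lemma~\ref{lem:counting} gives
$s(bL_t-L_{t+1})\le\Sigma_t$ as long as $|y_0|,\ldots,|y_t|\ge R$. Because
$1+b-1/s=2z$, this inequality is
\[
 \Sigma_{t+1}-z\Sigma_t\ge z(\Sigma_t-z\Sigma_{t-1}).
\]
Take $n$ so large that $L_0\ge\log R$. Induction gives
$\Sigma_{t+1}\ge z\Sigma_t$ and $L_{t+1}\ge\Sigma_t\ge z^tL_0\ge\log R$ for all
$t$. Hence $p\notin\mathcal N$ for $\nu$-almost every $p$, a contradiction.
Adding the point $a=0$ does not affect the dimension bound.

For sharpness, choose $0<s_j<s$ with $s_j\to s$, and put
\[
 \mathcal A=\{0\}\cup\bigcup_{j\ge1}2^{-j}(1+K_{1,s_j}).
\]
This set is compact and has dimension at least $s$. Since $b<\beta_1(s_j)$,
Proposition~\ref{prop:pulses} applies to each set
$2^{-j}(1+K_{1,s_j})\times\{b\}$. A compact subset of $\mathcal A\times\{b\}$
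that omits $(0,b)$ is covered by finitely many of them.
Lemma~\ref{lem:switching}(i) with $\mathcal Z=\{(0,b)\}$ shows that
$\mathcal A\times\{b\}$ is uniformly stabilizable. The upper bound then gives
$\dim\mathcal A=s$.\qed

\section{Proof of Theorem~\ref{thm:planar}}

Put $z=\sqrt3$, and define $s$ by
\begin{equation}\label{eq:planar-s}
 b_0(z-1)(z+s)=z^3.
\end{equation}
The asserted bound is $1+s$, and the range of $b_0$ gives $1/2<s<1$. Suppose
that the bound fails. The line $a=0$ has dimension one, and the rest of
$\mathcal S(\mu)$ lies in $\mathcal N$. Hence, for one sign of $a$ and some
rectangle $Q$ with $b_1>b_0$, the set $\mathcal N\cap Q$ supports a
$(1+s_1)$-Frostman measure $\nu$. We may take $s_1=(1+\eps)s<1$ with
$0<3\eps\le b_1-b_0$.

Let $S$, $S'$, and $\rho_\pm$ be as in the proof of
Proposition~\ref{prop:escape}, and put $\Theta=(L+L')/|L-L'|$. The set
$S\cap S'$ has diameter at most $C\Theta\rho_+$ and lies within distance
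$C\rho_-$ of a line. It is covered by $C\Theta\rho_+/\rho_-$ balls of radius
$\rho_-$, so $\nu(S\cap S')\le C\Theta\rho_+\rho_-^{s_1}$. For $m'\ge0$, the
strip $S'$ is covered by $Ce^{m'}$ balls of radius $e^{-m'}$, so
$\nu(S')\le Ce^{-s_1m'}$. This is trivially true for $m'<0$ as well. Thus
\eqref{eq:strip-mass} holds with
\[
 \Phi(m,m')=\min\{s_1m+m',\,m+s_1m'\}.
\]

Take $p$ and $n$ as in Lemma~\ref{lem:counting}, with $(z-1)L_0\ge\log R$. We
prove by induction that $\Sigma_j\ge z\Sigma_{j-1}$ for all $j$. This is clear
for $j\le0$. Assume it for $j\le t$. Then $|y_0|,\ldots,|y_t|\ge R$, so
\eqref{eq:counting} holds at time $t$. The hypothesis also gives
$\Sigma_t\le3L_t$ and
\begin{align*}
 L_t+sL_{t-1}&=\Sigma_t-(1-s)\Sigma_{t-1}-s\Sigma_{t-2}
 \ge\frac{(z-1)(z+s)}{z^2}\Sigma_t,\\
 sL_t+L_{t-1}&\ge s\Sigma_t+\Bigl(1-s-\frac1z\Bigr)\Sigma_{t-1}
 \ge\frac{(z-1)(1+sz)}{z^2}\Sigma_t.
\end{align*}
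The last step uses $1-s-1/z<0$.

If the first term attains the minimum in $\Phi$, then \eqref{eq:counting} and
\eqref{eq:planar-s} give
\[
 \Sigma_{t+1}\ge b_1(L_t+s_1L_{t-1})-\eps\Sigma_t
 \ge b_0(L_t+sL_{t-1})\ge z\Sigma_t.
\]
If the second term does, divide \eqref{eq:counting} by $1+\eps$ and use
$(1+\eps)b_0\le b_1$. We obtain
\[
 s\Sigma_{t+1}\ge(s-1)\Sigma_t+b_0(sL_t+L_{t-1})
 \ge\Bigl(s-1+\frac{z(1+sz)}{z+s}\Bigr)\Sigma_t\ge sz\Sigma_t,
\]
because $z(1+sz)-(z+s)(1-s+sz)=s(1-s)(z-1)\ge0$. This completes the induction.
Therefore $L_t\ge\Sigma_t/3\ge3^{t/2}L_0/3$ for all $t$, and $\nu$-almost every
$p$ lies outside $\mathcal N$. This contradicts the choice of $\nu$.\qed

\end{document}
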